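# A Randomized Wait-free Queue with Optimal Adaptive Step Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the randomized step complexity of linearizable queues and fetch&increment objects built from read, write and CAS instructions. Let $p$ be the number of processes, and let $c$ bound the number of operations in progress at any time. Against a strong adaptive adversary, the optimal expected number of steps for an individual operation is
$$\Theta(\log c+\min(c,\alpha(p))),$$
where $\alpha$ is the inverse Ackermann function. Our implementations are wait-free, use single-word CAS and unbounded space, and do not know $c$. The lower bound holds even for registers of unlimited size. In particular, any bound on an operation's expected steps that depends on $c$ alone must be at least linear in $c$.

## 1 Introduction

Shared queues built from compare-and-swap (CAS) are prone to retries. In the queue of Michael and Scott [19], one successful CAS can make every competing operation start again. Naderibeni and Ruppert [20] showed that a cost linear in the number $p$ of processes is avoidable. Their linearizable [14], wait-free queue takes $O(\log^2p+\log q)$ steps per operation when it holds $q$ elements. However, even an operation that runs alone takes $\Omega(\log p)$ steps. They asked whether the queue can be made adaptive, and how the true complexity of a queue depends on $p$.

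The natural parameter for adaptivity is the *point contention* $c$, the maximum number of operations in progress at one time. Ideally, an operation would take $O(\log c)$ steps. Deterministic queues cannot achieve this: Attiya and Fouren [7] showed that they need $\Omega(\min(c,\log\log p))$ steps. Such bounds are proved by selecting processes whose accesses will collide, which suggests using randomization. For one-shot problems, randomization does remove the dependence on $p$ [2]. A long-lived object is harder. The scheduler can look at an operation's random choice, suspend it, and run other operations, one at a time, until one of them makes the same choice. We know of no published queue or fetch&increment object whose operations take $o(\min(c,\log p))$ expected steps against such a scheduler.

We give matching upper and lower bounds for this setting. For all $2\le c\le p$, the optimal expected step complexity of both objects is $\Theta(\log c+\min(c,\alpha(p)))$. Thus, $O(\log c)$ steps are achievable up to an additive inverse Ackermann term. When $c$ is about $\log\log p$, this is exponentially faster than any deterministic queue. On the other hand, the dependence on $p$ cannot be removed. For each $c$, once $p$ is large enough, every implementation has an operation that takes at least $(c-1)/2$ expected steps.

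Our algorithm begins by giving each operation a short temporary name. Random probing finds one unless many other operations finish in the meantime, and we use those operations to help the delayed one. The difficulty is to tell them where to look. We design a fixed helping schedule in which a delayed operation, by posting $O(\alpha(p))$ requests, ensures that it will be helped soon.

For the lower bound, we hide one operation among randomly sampled operations that behave like it. If it is about to modify a register that the samples often modify, a sample will cancel its step. Otherwise, the register is so unpredictable that no other process is likely to access it in time. Arranging this for $h$ consecutive steps requires contention $h+1$ and a number of processes that grows like the Ackermann function of $h$.

We use the standard asynchronous model. Processes have identifiers $0,\ldots,p-1$. A *step* is a read, write or CAS on a shared register. Local computation, including discrete random choices, is free. A *strong adversary* invokes and schedules operations, knowing all past random choices, including those that determine each process's next step. Every execution must be linearizable.

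An implementation has *expected step complexity $t$ for contention $c$* if, under each adversary that never has more than $c$ operations in progress, the $i$th operation of each process takes at most $t$ expected steps, for every $i$. This is not an amortized measure. Our upper bound holds even when conditioned on the execution preceding the operation. Like the main construction of [20], our algorithm uses infinite initialized arrays. A word must hold an element, a pointer, or an integer polynomial in $p$ and the number of operations.

Logarithms are to base 2, and $f^{(i)}$ is the $i$-fold iterate of $f$. We define
$$A_0(x)=x+1,\qquad A_{k+1}(x)=A_k^{(x)}(x),\qquad \alpha(p)=\min\{k\ge1: A_k(k)\ge p\}.$$
For $x\ge1$, $A_k(x)$ is non-decreasing in both $k$ and $x$. Also, $A_1(x)=2x$ and $A_2(x)=x2^x$.

## 2 Related Work

*Ordering Trees.* Afek, Dauber and Touitou [1] ordered operations by propagating them cooperatively up a tree. Ellen and Woelfel [11] implemented fetch&increment in $O(\log p)$ steps. Naderibeni and Ruppert [20] represented batches of queue operations implicitly by prefix sums, and Asbell and Ruppert [5] extended this to deques. Section 3.4 is a variant of the construction in [20], with a different tree shape and a faster search.

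*Adaptive Algorithms.* Letting an operation capture its starting position in the tree is an idea from [1], which was proposed for queues in [20]. Our way of bounding the number of processes that use a short-lived structure, by ensuring that they are all active at one moment, resembles the sieves of Attiya and Fouren [6].

*Randomized Algorithms.* Alistarh et al. [2] solved one-shot renaming in expected time logarithmic in the total number of participants. The LevelArray [3] uses random probing for long-lived renaming against an oblivious adversary. For mutual exclusion, Kim and Anderson [17] obtained $O(\log c)$ expected remote memory references against an oblivious adversary. Hendler and Woelfel [12] obtained $O(\log c/\log\log c)$ against a strong adversary, but their bound is amortized.

*Lower Bounds.* The $\Omega(\log c)$ term follows from work of P. Jayanti [15] and S. Jayanti [16]. The deterministic bounds of [7, 17] keep many processes invisible and decide afterwards which of them participated. An adversary facing random choices cannot revise the past in this way, and our sampling argument replaces that part of the method. Hiding a write just before another write is due to Burns and Lynch [10].

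*Other Techniques.* Round-robin helping is due to Herlihy [13]. Our schedule has a recursion similar to that of inverse Ackermann range-query structures [4]. We also borrow the unbounded search tree of Bentley and Yao [9], the use of an interval's most even integer as its key [8], and incremental recycling in the style of hazard pointers [18].

## 3 Queue Implementation

### 3.1 Overview

An operation first calls Acquire to obtain a *name*, a positive integer that no other operation currently holds. It then enters an *ordering tree* at the leaf with that number. Leaf $n$ has depth $O(1+\log n)$, so the main task is to obtain a small name quickly.

Acquire makes a sequence of *attempts*, each with a *scale* $j$. An attempt creates a *request* and tries to claim a random name of $O(j)$ bits for it. Each attempt also ensures that a shared counter *Clock* advances. We call the step that sets *Clock* to $t$ *tick $t$*. Before performing a tick, a process visits at most two registers and tries to claim names for the requests it finds there.

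Let $U(j)=16^j$. A random name of scale $j$ is unlikely to be contested within $O(U(j))$ ticks. So an attempt is likely to succeed if its request will be visited within $O(U(j))$ ticks: either it claims a name itself, or it is delayed long enough to be helped. Round-robin helping guarantees a visit only within about $p$ ticks. The routine Shorten closes this gap. It relies on the fact that at most $c$ attempts span any one tick, so old attempts are rare and the schedule can afford to visit their requests many times.

### 3.2 The Helping Schedule

Tick $t$ visits *Announce*$[t\bmod p]$ and at most one slot of a *board*. For $j\ge5$ and $1\le k\le j$, write
$$j_i=A_{k-1}^{(i)}(j)\qquad(0\le i\le j),$$
where $k$ will be clear from context. Thus $j_0=j$ and $j_j=A_k(j)$. There are two kinds of boards, each with $2^j$ slots that are initially null:

- $\mathit{Up}(k,j,m)$, where $m$ is a positive multiple of $U(j)$;
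- $\mathit{Down}(k,j,i,m)$, where $0\le i<j$ and $m$ is a positive multiple of $U(j_i)$.

We call $m$ the board's *time*.

Consider the tuples $w=(j,k,i,a,x)$, where $j,k,i$ are as above, $a\in\{\mathrm{up},0,1,\ldots,32\}$ and $0\le x<2^j$. For a fixed $j\ge5$ there are $34j^22^j\le8^j$ tuples. There are also $8^j$ odd multiples of $2^{j-1}$ between $0$ and $U(j)$. Assign a different one, $\rho(w)$, to each tuple.

A tick $t$ satisfies $t\equiv\rho(w)\pmod{U(j)}$ for at most one tuple, since the largest power of 2 dividing $t$ determines $j$. If there is such a tuple, tick $t$ visits slot $x$ of
$$\begin{cases}\mathit{Up}\big(k,j,\ t-\rho(w)-U(j_{i+1})\big)&\text{if }a=\mathrm{up},\\ \mathit{Down}\big(k,j,i,\ U(j_i)(\lfloor t/U(j_i)\rfloor-a)\big)&\text{otherwise,}\end{cases}$$
provided the indicated time is positive.

**Observation 1.**

(a) For each $0\le i<j$, each slot of $\mathit{Up}(k,j,m)$ is visited at a tick $m+U(j_{i+1})+\rho$ with $2\le\rho<U(j)$.

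(b) Each slot of $\mathit{Down}(k,j,i,m)$ is visited during any $2U(j)$ consecutive ticks in $[m,\,m+33U(j_i))$.

*Proof.* Part (a) holds because $U(j)$ divides $m+U(j_{i+1})$. For (b), the given ticks include $U(j)$ consecutive ticks starting at a multiple of $U(j)$. On these, $a=\lfloor(t-m)/U(j_i)\rfloor$ is constant and at most 32, and every residue modulo $U(j)$ occurs. ∎

### 3.3 Acquiring a Name

Let $K=\alpha(p)$. A request has an immutable *scale* and a *name* field that is initially null. *Clock* and all bits of the array *Held* are initially 0. Pseudocode appears in Figure 1.

```
 1  Acquire()
 2    for n := 1..K: if CAS(Held[n], 0, 1) then return n
 3    j := K + 4
 4    while j < log p
 5      n := Attempt(j)
 6      if n ≠ fail then return n
 7      j := 2j
 8    return 2p^5 + id

 9  Release(n): Held[n] := 0

10  Attempt(j)
11    r := new request with scale j
12    s := Clock;  Announce[id] := r
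13    Offer(r)
14    if Clock ≥ s + U(j) then Shorten(r, K, j)
15    Offer(r)
16    Tick()
17    CAS(r.name, null, fail);  return r.name

18  Offer(r)
19    n := uniformly random integer in [32^(r.scale), 2·32^(r.scale))
20    if CAS(Held[n], 0, 1) then
21      if not CAS(r.name, null, n) then Held[n] := 0

22  Tick()
23    t := Clock + 1
24    for each register visited at tick t: if it holds a request r then Offer(r)
25    CAS(Clock, t−1, t)

26  Shorten(r, k, j)
27    if k = 0 then return
28    m := Clock, rounded down to a multiple of U(j)
29    Post(r, Up(k, j, m))
30    e := Clock
31    i := largest value in 0..j−1 such that i = 0 or m + U(j_i) ≤ e
32    Shorten(r, k−1, j_i)
33    m' := Clock, rounded down to a multiple of U(j_i)
34    Post(r, Down(k, j, i, m'))

35  Post(r, board): CAS(uniformly random slot of board, null, r)
```
**Figure 1.** Acquiring and releasing a name.

### 3.4 The Ordering Tree

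The tree has a rightmost path $u_0,u_1,\ldots$ starting at the root. The left subtree of $u_g$ is complete, with leaves numbered $2^g,\ldots,2^{g+1}-1$. Thus, leaf $n$ has depth $2\lfloor\log n\rfloor+1$.

Each node $v$ stores a sequence of *blocks*, and $v.\mathit{last}$ points to the newest one. A block has an *index* in this sequence and a pointer *prev* to its predecessor. Each sequence begins with an empty block of index 0.

A leaf block holds one operation. A block $S$ in an internal node has pointers *left* and *right* to blocks in the node's children. (Initial blocks point to initial blocks.) If $P=S.\mathit{prev}$, the *subblocks* of $S$ are the left child's blocks after $P.\mathit{left}$ up to $S.\mathit{left}$, followed by the right child's blocks after $P.\mathit{right}$ up to $S.\mathit{right}$. The enqueue sequence of $S$ is the concatenation of those of its subblocks, and likewise for dequeues.

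A node's enqueue sequence is the concatenation of those of its blocks. An enqueue's *rank* in the node is its position in this sequence. Ranks of dequeues are defined similarly.

The fields $S.\mathit{enq}$ and $S.\mathit{deq}$ count the enqueues and dequeues in the node up to the end of $S$. In an internal node, $S.\mathit{enq}=S.\mathit{left}.\mathit{enq}+S.\mathit{right}.\mathit{enq}$, and similarly for *deq*. A root block also stores
$$S.\mathit{size}=\max\big(0,\ P.\mathit{size}+(S.\mathit{enq}-P.\mathit{enq})-(S.\mathit{deq}-P.\mathit{deq})\big),$$
which is 0 in the initial block. All these fields are immutable and take $O(1)$ steps to compute. One more field, *super*, is initially null.

Let $I(S)$ be the integer interval $(P.\mathit{enq},S.\mathit{enq}]$, which contains the ranks of $S$'s enqueues. It is empty for an initial block. Let $\nu(x)$ be the exponent of the largest power of 2 dividing $x$. A non-empty finite interval $I$ of positive integers has a unique element $z(I)$ that maximizes $\nu$, because between two integers with equal $\nu$ lies one with larger $\nu$. Each node has arrays *blocks* and *mark* for looking up a block by its index or by $z(I(S))$.

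```
36  Latest(v)
37    B := v.last;  v.blocks[B.index] := B
38    if I(B) is non-empty then v.mark[z(I(B))] := B
39    if v ≠ root then CAS(B.super, null, v.parent.last.index)
40    return B

41  Refresh(v)
42    P := Latest(v);  L := Latest(v.left);  R := Latest(v.right)
43    if (L, R) ≠ (P.left, P.right) then
44      CAS(v.last, P, new block with prev P, left L and right R)

45  Append(op, n)
46    P := Latest(leaf n);  (leaf n).last := new block with prev P holding op
47    for each proper ancestor v of leaf n, bottom up: Refresh(v); Refresh(v)
48    Latest(root)
```
**Figure 2.** Adding an operation to an ordering tree.

### 3.5 Details of the Implementation

A **Fetch&Increment** acquires a name $n$ and appends a dummy enqueue at leaf $n$ of an ordering tree $T_1$. It computes its rank in the root, releases $n$, and returns the rank minus one.

The queue needs one more layer. A dequeue may descend to an enqueuer's leaf, and the adversary can wait for an enqueuer that happens to receive a large name. We therefore use $T_1$ to produce names that are *always* small.

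Each non-initial root block $S$ of $T_1$ receives an integer *token* and has a *done* bit, initially false. Each root block also stores a *count* and three immutable linked lists: *old* and *young*, which contain blocks, and *free*, which contains tokens. Initially, *count* is 0 and the lists are empty. The creator of $S$ starts with the values in $S.\mathit{prev}$ and computes new ones in $O(1)$ steps:

1. Do the following twice. If *old* is empty, exchange it with *young*. Then, if *old* is non-empty, pop a block $B$ from it. If $B.\mathit{done}$ is true, push $B$'s token onto *free*. Otherwise, push $B$ onto *young*.
2. Pop $S$'s token from *free*. If *free* is empty, increment *count* and use that value instead.
3. Push $S$ onto *young*.

An **Enqueue** or **Dequeue** has three phases.

First, it performs a Fetch&Increment on $T_1$, learning its root block $S$ and its position $b\ge1$ within $S$.

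Second, it appends itself at leaf $(S.\mathit{token}+b)^2+b$ of another ordering tree $T_2$. Suppose it is the $d$th dequeue in root block $B$ of $T_2$, and let $P=B.\mathit{prev}$. Its response is null if $d>P.\mathit{size}+B.\mathit{enq}-P.\mathit{enq}$. Otherwise, its response is the element of the enqueue whose rank in the root is $P.\mathit{enq}-P.\mathit{size}+d$.

Third, it *leaves* $S$. For this purpose, $S$ has a balanced binary tree with one leaf per operation and one bit, initially 0, per internal node. (These bits are kept in an array indexed by $S.\mathit{index}$ and the node.) The operation walks up from leaf $b$, tries to CAS each bit from 0 to 1, and stops at its first success. If it has no success, it sets $S.\mathit{done}$.

## 4 Proof of Correctness

Everything in this section holds for all outcomes of the random choices.

### 4.1 Basic Properties

**Lemma 2.** No two operations hold the same name at the same time.

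*Proof.* Lines 2, 19 and 8 use disjoint ranges of names. A name from line 8 is private to its process. Any other name is claimed by changing its *Held* bit from 0 to 1, and is then given to at most one operation. The bit is cleared only when that operation releases the name, or when the Offer that claimed it fails to hand it over. ∎

For Lemmas 3–5, consider an ordering tree in which no two Appends use the same leaf concurrently. Lemma 2 ensures this for $T_1$, and Lemma 6 will ensure it for $T_2$.

A Refresh reads the children after reading $P$, so the *left* and *right* pointers of a node's successive blocks never move backwards. Hence, each block is a subblock of at most one block, its *superblock*. By induction on height, each operation occurs at most once in a node, the *enq* and *deq* fields are accurate, and every non-initial block contains an operation.

A block is *published* once a call to Latest has returned it. A block is published before its successor is created. Consequently, all subblocks of $S$ are published before $S$ is created.

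### 4.2 Propagating Operations to the Root

**Lemma 3.** When an Append terminates, its operation is in a published block of every node from its leaf to the root. Each root block contains at most $c$ operations.

*Proof.* Suppose the operation is in a child of $v$ before the two Refreshes of $v$. If either Refresh installs a block or finds nothing new, the operation is then in $v$.

Otherwise, both CAS steps fail. The block $P$ read by the second Refresh was then installed after the first Refresh began. The creator of $P$'s successor read the children after reading $P$. So the operation is in $v$ once that successor is installed, which happens before the second CAS.

Thus the operation reaches the root. Line 48 ensures that its root block is published, and its other blocks are published because they are subblocks. Finally, all operations in a root block are in progress when that block is installed. ∎

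### 4.3 Navigating the Tree

**Lemma 4.** After an Append at leaf $n$, the operation can find its root block and its rank in the root in $O(1+\log n)$ steps.

*Proof.* Suppose it knows its block $B$ and its rank $i$ in a non-root node. Let $\sigma=B.\mathit{super}$. This value was read from the parent before $B$ was published, so $B$'s superblock has index greater than $\sigma$. It was also read after $B$ was installed. If the parent has a block of index $\sigma+2$, its creator read block $\sigma+1$ later still, and then saw $B$ or a newer block in the child.

So the superblock $S$ has index $\sigma+1$ or $\sigma+2$. We can tell which from the child pointer of block $\sigma+1$. The necessary entries of *blocks* have been written, by Lemma 3.

An enqueue's rank in the parent is $i+S.\mathit{prev}.\mathit{right}.\mathit{enq}$ if it came from the left, and $i+S.\mathit{left}.\mathit{enq}$ if it came from the right. The same formulas with *deq* apply to dequeues. Each level therefore takes $O(1)$ steps. ∎

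**Lemma 5.** Given the rank $i$ of an enqueue in a published root block, its element can be found in $O(d+\log c)$ steps, where $d$ is the depth of its leaf.

*Proof.* For $g=0,1,\ldots$, read the root's *mark* entries at $2^g\lfloor i/2^g\rfloor$ and $2^g\lceil i/2^g\rceil$, until a block $S$ with $i\in I(S)$ is found.

To bound this search, let $z=z(I(S))$ and $g=\min(\nu(z),\lceil\log|I(S)|\rceil)$. Then $2^g$ divides $z$, and we claim $|i-z|<2^g$. This is clear if $2^g\ge|I(S)|$. If $g=\nu(z)$, it holds because $z\pm2^g$ are multiples of $2^{g+1}$ and so lie outside $I(S)$. Thus $S$ is found by round $g$, which takes $O(1+\log c)$ steps.

Now suppose the enqueue has rank $i$ in an internal node and lies in block $S$. It came from the left child exactly when $i\le S.\mathit{left}.\mathit{enq}+S.\mathit{prev}.\mathit{right}.\mathit{enq}$. The formulas of Lemma 4 give its rank $i'$ in the child.

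Let $J$ be the union of the intervals of $S$'s subblocks in that child. It is an interval, with endpoints available from $S$ and $S.\mathit{prev}$. The subblock $B'$ whose interval contains $z(J)$ has $z(I(B'))=z(J)$, so it is stored in the child's $\mathit{mark}[z(J)]$. If $i'\notin I(B')$, replace $J$ by the component of $J\setminus I(B')$ containing $i'$ and repeat.

Let $J_1,J_2,\ldots$ be the intervals used, and let $B$ be the block eventually found. The values $\nu(z(J_s))$ strictly decrease. They are at least $\lfloor\log|I(B)|\rfloor$, since each $J_s$ contains $I(B)$. If $J_2$ exists, then $2^{\nu(z(J_2))}<|J_1|\le|I(S)|$, because $J_1$ contains two multiples of that number. So there are at most $3+\log(|I(S)|/|I(B)|)$ probes. Summed over the levels, these bounds telescope to $O(d+\log c)$. ∎

### 4.4 Linearizability

**Lemma 6.** A non-initial root block of $T_1$ is marked done only after all its operations have begun leaving it, and no later than when all have terminated. No two Appends use the same leaf of $T_2$ concurrently.

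*Proof.* At each bit used for leaving, the first operation to arrive stops and the second continues. By induction, at most one operation emerges from each subtree. It does so only after all operations of the subtree have begun leaving, and before all of them terminate. This proves the first claim.

Two operations using the same leaf of $T_2$ have the same token and position, so they belong to different blocks of $T_1$. The later block received the token only after the earlier block was marked done. ∎

**Theorem 7.** The fetch&increment and queue implementations are linearizable.

*Proof.* Use $T_1$ for fetch&increment and $T_2$ for the queue. Order operations by their root blocks, putting each block's enqueue sequence before its dequeue sequence. By Lemma 3, this order includes all completed operations and respects real time. Fetch&Increment responses are correct by Lemma 4.

By induction, *size* is the size of the queue after each root block in this order. Hence, the $d$th dequeue of a block $B$ with predecessor $P$ finds the queue empty exactly when $d>P.\mathit{size}+B.\mathit{enq}-P.\mathit{enq}$. There are $P.\mathit{enq}-P.\mathit{size}$ non-null dequeues before $B$. So a non-null dequeue computes the rank of its matching enqueue, and Lemma 5 supplies the element. ∎

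## 5 Analysis

Fix an adversary that keeps the contention at most $c$.

**Lemma 8.** If $c\le K$, Acquire returns a name at most $c$ within $c$ steps.

*Proof.* Let $N_i$ be the maximum number of operations simultaneously in progress that have failed on $\mathit{Held}[1..i]$ at line 2. Then $N_0\le c$. If $N_i>0$, this maximum is attained when some operation fails on $\mathit{Held}[i]$. The holder of name $i$ is then in progress, and it failed on exactly the first $i-1$ bits. So $N_i\le N_{i-1}-1$. It follows that $N_c=0$. ∎

**Lemma 9.** Every board used by a Post has a positive time. Conditioned on the preceding execution, a Post on a board with $2^j$ slots fails with probability at most $c/2^j$.

*Proof.* Consider an attempt that reads $s$ at line 12. We claim that $\mathit{Clock}\ge s+U(j)$ whenever it invokes Shorten$(r,k,j)$. Line 14 ensures this for the outermost call. If it holds for a call, then $m>s$ at line 28, and line 31 ensures it for the recursive call. This also gives $m'>s$ at line 33.

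Thus, a board's time lies between $s+1$ and a later reading of *Clock*. All attempts that use a board are therefore in progress at the same tick, so there are at most $c$ of them. Each posts on that board at most once, since $k$ decreases in the recursion.

A Post can fail only if another Post chooses the same slot. Its choice matches each earlier choice with probability $2^{-j}$, and each later choice matches it with probability $2^{-j}$. There are at most $c-1$ other choices in total. ∎

A request is *due at tick $d$* if it was stored in a register visited at tick $d$ at a time when $\mathit{Clock}\le d-2$. It is *$j$-urgent* if it is due at some tick $d\le\mathit{Clock}+2U(j)$. We allow $d$ to be in the past, so a $j$-urgent request remains $j$-urgent.

**Lemma 10.** Suppose $r$ is $A_k(j)$-urgent when Shorten$(r,k,j)$ is invoked, and every Post within the call succeeds. Then $r$ is $(j+1)$-urgent when the call returns.

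*Proof.* We use induction on $k$. The case $k=0$ holds because $A_0(j)=j+1$.

For $k>0$, we first show that $r$ is $j_{i+1}$-urgent after line 31. If $i=j-1$, this is the hypothesis. Otherwise, $m\le e<m+U(j_{i+1})$. By Observation 1(a), the slot filled at line 29 is visited at a tick $d$ with $e+2\le d\le e+2U(j_{i+1})$. That slot was filled before $e$ was read, so $r$ is due at $d$.

Since $j_{i+1}=A_{k-1}(j_i)$, the induction hypothesis shows that $r$ is $(j_i+1)$-urgent after line 32. The value read at line 33 is less than $m'+U(j_i)$, and $2U(j_i+1)=32U(j_i)$. So $r$ is due at some tick $d<m'+33U(j_i)$.

Let $e'\ge m'$ be the value of *Clock* when line 34 fills its slot. If $d\le e'+32U(j)$, then $r$ is already $(j+1)$-urgent. Otherwise, the ticks $e'+2,\ldots,e'+2U(j)+1$ all lie in $[m',m'+33U(j_i))$. By Observation 1(b), $r$ is due at one of them, so it is again $(j+1)$-urgent. ∎

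We call an execution of line 19 a *draw*. Suppose a draw chooses $n$ when $\mathit{Clock}=e$. For $W\ge1$, the draw is *$W$-contested* if any of the following holds:

- $\mathit{Held}[n]=1$ at that time;
- another Offer in progress has already drawn $n$;
- another Offer draws $n$ later, while $\mathit{Clock}<e+W$.

**Lemma 11.** At most $8c$ draws occur while *Clock* has any one value. Conditioned on the preceding execution, a draw of scale $j$ is $W$-contested with probability at most $10cW/32^j$. If it is not, then when its Offer$(r)$ returns, either $r.\mathit{name}\ne\text{null}$ or $\mathit{Clock}\ge e+W$.

*Proof.* *Clock* advances during every completed attempt, because of line 16. Consider the period in which *Clock* has a given value. At most $c$ attempts are in progress when it begins. Attempts that start during it cannot finish during it, so there are at most $c$ of those. Each attempt makes at most four draws, which gives the first claim.

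At any time, an operation in progress accounts for at most one name that it has been given and one name drawn by its current Offer. So the first two conditions cover at most $2c$ names. At most $8cW$ later draws are relevant, and each matches $n$ with probability at most $32^{-j}$. The total probability is at most $(2c+8cW)/32^j$.

If the draw is not contested and line 20 is executed while $\mathit{Clock}<e+W$, that CAS succeeds. Then $r.\mathit{name}$ is non-null after line 21. ∎

**Lemma 12.** Conditioned on the preceding execution, Attempt$(j)$ returns fail with probability at most $(720+2j)c/2^j$.

*Proof.* We may assume $c\le2^j$. Let $r$ be the attempt's request and let $W=32U(j)$. Let $d^*$ be the first tick at which $r$ is due. Whether $d^*=d$ is determined by the time *Clock* becomes $d-1$. Consider three bad events.

1. One of the attempt's Posts fails. There are at most $2K\le2j$ of them, all on boards with at least $2^j$ slots. By Lemma 9, this has probability at most $2jc/2^j$.
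2. The draw made at line 13 or 15 is $W$-contested. By Lemma 11, this has probability at most $640c/2^j$.
3. A draw for $r$ made while $\mathit{Clock}=d^*-1$ is 1-contested. There are at most $8c$ such draws, and each can be identified before it is made. By Lemma 11, this has probability at most $80c^2/32^j\le80c/2^j$.

Suppose none of these occurs, but $r.\mathit{name}$ is still null when line 17 is executed. By Lemma 11, *Clock* advances by at least $W$ during line 13, so the test at line 14 succeeds. Line 12 made $r$ due within $p+1$ ticks. Since $A_K(j)\ge A_K(K)\ge p$, the request is $A_K(j)$-urgent.

By Lemma 10, $d^*\le\mathit{Clock}+W$ after line 14. *Clock* advances by at least $W$ again during line 15, so tick $d^*$ occurs before line 17.

The process that performed this tick read $d^*-1$ from *Clock* after $r$ was stored in a register visited at $d^*$. That register still held $r$: filled slots never change, and the *Announce* entry does not change during the attempt. So the process executed Offer$(r)$ entirely while $\mathit{Clock}=d^*-1$. Its draw was not 1-contested, so $r.\mathit{name}$ became non-null, a contradiction. ∎

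**Lemma 13.** Every token of an installed block is at most $3c$.

*Proof.* Consider the list computations that produced the installed root blocks of $T_1$. They occur one after another, since each starts after its predecessor block is installed. A *pass* begins whenever a non-empty *young* list becomes *old*.

Suppose a pass begins with $L$ blocks in *old*. All of them have already been installed. Any that the pass returns to *young* was not done when the pass began, and so contained an operation in progress at that time, by Lemma 6. There are at most $c$ such blocks.

At most $\lceil L/2\rceil$ new blocks are added before the next pass. So that pass begins with at most $c+\lceil L/2\rceil$ blocks. The first pass has $L=1$, so $L\le2c$ by induction. The two lists together therefore never hold more than $L+\lceil L/2\rceil\le3c$ blocks.

Finally, *count* increases only when *free* is empty. Its new value then equals the number of blocks in the two lists, including the new block. ∎

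**Theorem 14.** There are linearizable wait-free implementations of a queue and of fetch&increment from read, write and single-word CAS, using unbounded space, with the following properties. For every $c$, against a strong adversary that keeps the contention at most $c$, each operation takes $O(\log c+\min(c,\alpha(p)))$ expected steps, conditioned on the execution before its invocation. Each operation takes $O(\log p)$ steps in every execution.

*Proof.* If $c\le K$, Lemmas 8 and 4 show that a Fetch&Increment takes $O(c)$ steps.

Suppose $c>K$. Let $J$ be the last value of $j$ in Acquire, or $K+4$ if Acquire does not reach line 3. Each attempt takes $O(K)$ steps and the scales double, so Acquire takes $O(J)$ steps. The name it returns has $O(J)$ bits, even if it comes from line 8. So the Fetch&Increment takes $O(J)$ steps.

Now, $J$ equals $K+4$ plus the sum of the scales of the failed attempts. By Lemma 12,
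$$\mathbb E[J]\le K+4+\sum_j j\cdot\min\!\big(1,\ (720+2j)c/2^j\big),$$
where $j$ ranges over $K+4,\,2(K+4),\,4(K+4),\ldots$. The terms with $j\le2\log c$ sum to at most $4\log c$. Every other term is at most $j(720+2j)2^{-j/2}$, and these sum to $O(1)$. Hence $\mathbb E[J]=O(K+\log c)$. Moreover, $J\le\max(K+4,\,2\log p)=O(\log p)$ always.

By Lemmas 3 and 13, all leaves used in $T_2$ have numbers $O(c^2)$. By Lemmas 4 and 5, the second phase of a queue operation takes $O(1+\log c)$ steps. So does the third phase, since a root block contains at most $c$ operations. ∎

## 6 A Matching Lower Bound

Fix a linearizable randomized queue or fetch&increment implementation. It may use countably many registers of unlimited size. Fix $h\ge1$ such that $c\ge h+1$ and $\alpha(p)\ge2h+65$. We shall force one operation to take $h$ steps with probability greater than $1/2$.

We first describe an idealized experiment in which processes can modify private copies of registers. We then show that it usually coincides with a real execution.

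### 6.1 The Experiment

Build a tree of height $h$, numbering its nodes consecutively in preorder, starting with $n_0=h+64$ at the root. A node numbered $n$ at depth less than $h$ has $n^8$ children. All leaves have depth $h$.

**Lemma 15.** The tree has fewer than $\sqrt{p/2}-1$ nodes.

*Proof.* Let $G_k(n)$ be the first number after a subtree of height $k$ whose root is numbered $n$. Then $G_0(n)=n+1$ and $G_k(n)=G_{k-1}^{(n^8)}(n+1)$.

We show by induction that $G_k(n)\le A_{2k+1}(n)$ for $n\ge64$. The case $k=0$ is clear. For $k\ge1$, we have $n^8\le2^n\le A_{2k}(n)$, so
$$G_k(n)\le A_{2k-1}^{(n^8)}(n^8)=A_{2k}(n^8)\le A_{2k}(A_{2k}(n))\le A_{2k+1}(n).$$
The tree has $N-n_0$ nodes, where $N=G_h(n_0)$, and
$$2N^2\le A_2(N)\le A_{2h+2}(n_0)\le A_{2h+64}(2h+64)<p.\qquad∎$$

Each node $n$ has a *worker*. Its *seed* consists of a uniformly random process identifier, a tape of random choices for the implementation, and a path from $n$ to a leaf. The path is formed by repeatedly choosing a uniformly random child. There is also a *probe*, whose seed is an identifier and a tape. All these choices are independent.

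For a queue, each worker performs an Enqueue and then a Dequeue, and the probe performs a Dequeue. For fetch&increment, each performs one operation. The root's worker is called the *victim*, and it runs only its first operation. If a process ever receives a response for which its code has no continuation, we let it read a fixed register forever.

The experiment has a memory $M$, initialized as in the implementation. Nodes take *turns* in **decreasing** numerical order, so a node's turn follows those of its descendants. *Checkpoint $n$* is the moment just before turn $n$.

Before its own turn, a worker is *hidden* and never changes $M$. It keeps private copies of a set of registers, called its *footprint*, which is initially empty.

A hidden worker has *label* $(X,\text{write})$ if its next step is a write to a register $X$ outside its footprint. It has label $(X,\text{CAS})$ if its next step is a CAS that would change $M[X]$, for $X$ outside its footprint. In all other cases it has no label. In particular, it has no label if its first operation has finished.

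Let a worker's path, read upwards from the leaf, be $v_0,\ldots,v_k$. The worker invokes its first operation at checkpoint $v_0$. For $j=1,\ldots,k$, unless that operation has finished, it takes its $j$th step as follows.

1. If it has no label at checkpoint $v_{j-1}$, after taking its first $j-1$ steps, it takes the step immediately. It uses its private copy if it has one, and $M$ otherwise.
2. If its label is $(X,\text{write})$, it waits until the worker whose turn it is is about to write $X$. It writes just before that step, and the value is discarded.
3. If its label is $(X,\text{CAS})$, it waits until $M[X]$ differs from the value it expects. It then performs its CAS, which fails.
4. If it is still waiting at checkpoint $v_j$, it copies $X$ into its footprint and takes the step on the copy. We say the step is *forced at $v_j$*.

Hidden workers that act at the same moment do so in a fixed order.

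In turn $n>n_0$, worker $n$ first copies its footprint into $M$. It then runs on $M$ until it completes its operations. It is *cut off* if it has taken $n^3$ steps in total without completing them. In turn $n_0$, the victim stays hidden and the probe runs instead, with a cut-off at $n_0^3$ steps.

Three properties follow from these rules.

- **(P1)** A hidden worker has no effect on $M$ or on any other process. In particular, the turns before checkpoint $n$ are determined by the seeds of workers numbered above $n$. Denote this collection of seeds by $H_n$.
- **(P2)** Given $H_n$, any worker whose path includes $n$ has the same distribution of labels at checkpoint $n$ as worker $n$. This is because the label is the same function of $H_n$, the worker's identifier, its tape and the part of its path below $n$.
- **(P3)** If worker $n>n_0$ has label $L$ at checkpoint $n$, every worker waiting with label $L$ stops waiting during turn $n$. Indeed, the register in $L$ is outside worker $n$'s footprint, and that worker's next step writes it or changes it by CAS, respectively.

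### 6.2 Footprints Are Unlikely to Be Found

A *clash* occurs when a process takes a step on a register in the footprint of a different, hidden worker.

**Lemma 16.** The probability that the experiment contains a clash is less than $1/20$.

*Proof.* Fix an internal node $n$ and a worker $g$ belonging to $n$ or an ancestor of $n$. Condition on $g$'s path including $n$. We bound the probability that $g$ has a step forced at $n$ whose register is then involved in a clash with $g$.

Let $n_1>\cdots>n_d$ be the children of $n$, where $d=n^8$. Let $W_i$ be worker $n_i$'s label at checkpoint $n_i$, if it has one. For each label $L$, define
$$q_i(L)=\Pr[W_i=L\mid H_{n_i}],\qquad Q_i(L)=\sum_{s=i}^d q_s(L).$$
Given all seeds other than $g$'s, the probability that $g$ passes through $n_i$ and has label $L$ there is $q_i(L)/d$, by (P1) and (P2). By (P3), its step can then be forced at $n$ only if none of $W_i,\ldots,W_d$ is $L$. We consider two cases.

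*Case 1: $Q_i(L)>n$.* Let
$$Y_r=\prod_{s=i}^r e^{q_s(L)}\,\mathbf 1[W_s\ne L],\qquad Y_{i-1}=1.$$
Both $Y_{r-1}$ and $q_r(L)$ are determined by $H_{n_r}$. Hence,
$$\mathbb E[Y_r\mid H_{n_r}]=Y_{r-1}\,e^{q_r(L)}(1-q_r(L))\le Y_{r-1},$$
and so $\mathbb E[Y_d\mid H_{n_i}]\le1$. By Markov's inequality,
$$\Pr\big[Q_i(L)>n\text{ and none of }W_i,\ldots,W_d\text{ is }L\ \big|\ H_{n_i}\big]\le e^{-n}.$$
Multiply by $q_i(L)/d$, which is determined by $H_{n_i}$, take expectations, and sum over $i$ and $L$. Since $\sum_Lq_i(L)\le1$, the probability of a forced step in this case is at most $e^{-n}$.

*Case 2: $Q_i(L)\le n$.* Fix all seeds other than $g$'s. Let $R$ be the set of registers on which other processes take steps, from checkpoint $n$ onwards, while $g$ is hidden. By (P1), $R$ is now fixed. At most $n$ processes take steps from checkpoint $n$ onwards, and each takes at most $n^3$ steps. So at most $2n^4$ labels refer to registers in $R$.

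For each such label $L$, the indices $i$ with $Q_i(L)\le n$ form a suffix of $1,\ldots,d$, and their values $q_i(L)$ sum to at most $n$. Thus, the probability that $g$ falls in this case with a label referring to $R$ is at most $2n^4\cdot n/d=2/n^3$.

Every register in a footprint was added by a forced step. For each $n$, there are at most $h+1\le n$ choices of $g$. The probability of a clash is therefore at most
$$\sum_{n\ge64}n\left(e^{-n}+\frac2{n^3}\right)\le\sum_{n\ge64}\frac3{n^2}\le\frac3{63}<\frac1{20}.\qquad∎$$

### 6.3 Obtaining a Real Execution

**Lemma 17.** Fix the paths and a choice of distinct identifiers. A strong adversary can make the implementation take the same steps, with the same responses, as the experiment, up to the first clash or cut-off. This execution has contention at most $h+1$. Deleting the victim from it gives another execution of the implementation.

*Proof.* The scheduling rules depend only on past steps and on the steps that processes are about to take. So the adversary can follow them, keeping track of $M$ and the footprints itself. It stops just before a clash, or at a cut-off.

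Until then, footprints of hidden workers are disjoint. We maintain the following invariant: a real register equals its private copy if it is in a hidden worker's footprint, and equals its entry in $M$ otherwise.

A discarded write violates the invariant temporarily. However, the only steps that follow it are writes to the same register, ending with the write in the current turn, which restores the invariant. Every other step acts on the copy that matches the real register, since it is not a clash. It therefore gets the same response and preserves the invariant. Copying a footprint into $M$ needs no real step and also preserves the invariant.

By (P1), omitting the victim from the experiment changes no other step and creates no clash. The same argument therefore applies without the victim.

Finally, a worker is active only during the checkpoints and turns of its own subtree. So the active workers belong to a single root-to-leaf path. When the probe runs, the only other process that can be active is the victim. ∎

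**Proposition 18.** If $h\ge1$, $c\ge h+1$ and $\alpha(p)\ge2h+65$, the expected step complexity for contention $c$ is at least $h/2$.

*Proof.* Suppose it is $t<h/2$. Choose the identifiers and paths at random. If the identifiers are distinct, run the adversary of Lemma 17. By Lemma 15, they fail to be distinct with probability at most $1/4$.

Once the identifiers and paths are fixed, each worker and the probe is a fixed process performing at most two operations. By Markov's inequality, the probability that the real execution stops at a cut-off is at most
$$\sum_{n\ge n_0}\frac{2t}{n^3}\le\frac{t}{(n_0-1)^2}<\frac1{100}.$$
Together with Lemma 16, this shows that the entire experiment is a real execution $E$ with probability greater than $1/2$. Let $E'$ be $E$ without the victim. The probe returns the same response in both.

Suppose the victim finishes its operation in $E$. It does so before the probe starts. For fetch&increment, the probe's responses in $E$ and $E'$ must then differ by one.

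For a queue, each worker's Dequeue follows its own Enqueue. So, in any linearization, each worker's Dequeue is preceded by more Enqueues than Dequeues and removes an element. When the probe starts, the queue is therefore empty in $E'$ and contains one element in $E$. Again the responses must differ.

Hence the victim does not finish, and it takes all $h$ of its steps. Its expected number of steps exceeds $h/2$. This remains true for some fixed choice of identifiers and paths, contradicting $t<h/2$. ∎

The same proof applies to stacks and bags, since it does not depend on which element is removed.

The logarithmic term comes from a known indistinguishability lemma [15, Lemma 5.2], stated for read, write and CAS in [16, Theorem 2.2]. For any randomized algorithm, a strong adversary can run the processes in rounds, with each unfinished process taking one step per round, so that the following holds with probability 1. For each process $P$ and each $k$, there is an execution involving at most $4^k$ processes that $P$ cannot distinguish from the actual one through round $k$. We apply it as in [16].

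**Proposition 19.** For $2\le c\le p$, the expected step complexity for contention $c$ is at least $\frac1c\log_4(c!)=\Omega(\log c)$.

*Proof.* Enqueue $1,\ldots,c$ sequentially, and then let $c$ processes each perform a Dequeue under this adversary. The process that returns $i$ cannot do so in an execution with fewer than $i$ dequeuers, so it takes at least $\log_4i$ steps. The total is at least $\log_4(c!)$, and some process takes at least a $1/c$ fraction of this in expectation. The argument for fetch&increment is the same. ∎

Apply Proposition 18 with $h=\min(c-1,\lfloor(\alpha(p)-65)/2\rfloor)$ when this is positive. Otherwise, $\min(c,\alpha(p))=O(1)$ and Proposition 19 suffices. Combining the two propositions with Theorem 14 gives our main result.

**Theorem 20.** For $2\le c\le p$, the optimal expected step complexity for contention $c$ of a linearizable $p$-process queue or fetch&increment object, implemented from read, write and CAS with unbounded space against a strong adversary, is
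$$\Theta(\log c+\min(c,\alpha(p))).$$
For each object, one wait-free implementation using single-word CAS attains this bound for all $c$ simultaneously.

## 7 Future Directions

Our algorithm never reuses a board. It would be interesting to know whether the same step complexity is possible in space polynomial in $p$ and the size of the queue. The main obstacle is that a delayed process may post on a board after it has been recycled.

We measured contention over the whole execution. A stronger guarantee would use only the contention during each operation. For a queue, this seems to require a new way of retrieving an element that was enqueued during a busy period.

The lower bound concerns individual operations, and its adversary must see a process's next step. It does not establish an $\alpha(p)$ term for amortized complexity or for weaker adversaries. Finally, Proposition 18 applies to stacks, and we leave open whether they can match the upper bound for queues.
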